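\documentclass[aps,pra,reprint]{revtex4-1}
\usepackage{amsmath,amsthm}
\usepackage{amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{A short proof that thermal states minimize the output entropy of one-mode phase-covariant Gaussian channels at fixed input entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of De Palma, Trevisan and Giovannetti that, at fixed input entropy, a thermal state has the smallest output entropy for every one-mode phase-covariant or phase-contravariant quantum Gaussian channel.
The entropy of any state is an average of thermal entropies, whose energies are the ratios between the tails of the spectrum and the eigenvalues.
For inputs that are diagonal in the Fock basis with decreasing eigenvalues, the channel transforms each ratio as it transforms a thermal energy, and then averages the results.
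Two applications of Jensen's inequality give the sharp bound.
The known reduction to such inputs is proved here as well.
The argument needs no $p\to q$ norms, logarithmic Sobolev inequalities or derivatives of the output entropy, and it covers all one-mode states, including those of infinite energy.
\end{abstract}

\maketitle

\section{Introduction}
Loss, amplification and thermal noise in an optical link are described by phase-covariant quantum Gaussian channels \cite{holevo}.
Converse coding theorems for these channels call for sharp lower bounds on the output entropy.
If the input is unconstrained, the best input is the vacuum \cite{ghg}.
Broadcast and trade-off coding lead to a finer problem, in which the input entropy is prescribed \cite{gse,qiwilde}.
The constrained minimum output entropy (CMOE) conjecture \cite{gse,ges} predicted that the best input is then thermal.

De Palma, Trevisan and Giovannetti settled the one-mode case in four steps.
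They reduced the problem to inputs diagonal in the Fock basis \cite{passive}, solved it for the quantum-limited attenuator with Lagrange multipliers \cite{attenuator}, determined the $p\to q$ norms of the quantum-limited amplifier \cite{pq}, and deduced the entropy bound from a limit of these norms \cite{dtg}.
The simplest earlier proof known to us is due to Beigi and Rahimi-Keshari \cite{brk}, and is given for states of finite energy.
They prove a logarithmic Sobolev inequality for the generators of the channels by a rearrangement and a tensorization-type argument, optimize it over thermal states, and integrate the resulting bound on the entropy production.
Two recent preprints reach several modes, at finite energy and with much longer arguments.
Ref.~\cite{openai} treats attenuators through the entropy photon-number inequality, and Ref.~\cite{bm} treats additive noise and a range of attenuators through a central limit from qubits.

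Here we prove the one-mode theorem by comparing the input and output entropies directly.
To a probability distribution $p$ on $\mathbb{N}=\{0,1,\ldots\}$ we attach the \emph{local energies} $u_n=\sum_{j>n}p_j/p_n$.
The entropy of $p$ is the mean entropy of a thermal state of energy $u_n$.
The key observation is an exact rule: if the channel sends the thermal energy $E$ to $\tau E+\nu$, then the local energies of the output photon-number distribution are conditional expectations of $\tau u_n+\nu$.
This rule is linear in $p$, so it only has to be checked on thermal states, where it is obvious.
Jensen's inequality then takes the place of the infinitesimal inequalities of Refs.~\cite{attenuator,pq,brk} and of their integration.
Since the output entropy is never differentiated or approximated, no energy assumption arises.

To our knowledge this use of the rule is new; the other ingredients are not.
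The reduction to diagonal inputs comes from Ref.~\cite{passive}, and enters both earlier one-mode proofs in some form.
The formula for the entropy is the chain rule for a sequence of Bernoulli trials, a picture that also guides Ref.~\cite{brk}.
Combining a chain rule with the convexity of the optimal curve follows the proof of Mrs.\ Gerber's lemma \cite{wz}.
Finally, the rule itself is an analogue of the formula for the Stein kernel of a sum of independent random variables (see e.g.\ \cite{cfp}).

Section \ref{sec:systems} fixes the notation and Section \ref{sec:opt} proves the theorem.
Appendix \ref{app} contains complete proofs of the two known facts that we use, namely a scalar convexity property and the reduction to diagonal inputs.

\section{Bosonic Gaussian systems}\label{sec:systems}
Let $\hat{a}$ be the annihilation operator of one mode, so that $[\hat{a},\hat{a}^\dag]=\hat{\mathbb{I}}$.
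Let $\hat{N}=\hat{a}^\dag\hat{a}$, and let $\hat{\Pi}_m$ be the projector onto the Fock states $|0\rangle,\ldots,|m-1\rangle$.
We write $S$ for the von Neumann entropy and $H$ for the Shannon entropy, both with values in $[0,\infty]$.
The thermal state of energy $E\ge0$ and its entropy are
\begin{align}
\hat{\omega}_E&=\sum_{n=0}^\infty(1-z)\,z^n\,|n\rangle\langle n|\;,\qquad z=\frac{E}{E+1}\;,\\
g(E)&=(E+1)\ln(E+1)-E\ln E\;.
\end{align}
The function $g$ is a concave increasing bijection of $[0,\infty)$.
We set $g(\infty)=\infty$ and $0\ln0=0\cdot\infty=0$.

A state is determined by its characteristic function $\chi_{\hat{\rho}}(\xi)=\Tr[\hat{\rho}\,e^{\xi\hat{a}^\dag-\bar{\xi}\hat{a}}]$.
Up to a phase rotation, the one-mode phase-covariant Gaussian channels are the maps $\Phi_{\tau,\nu}$ given by \cite{holevo}
\begin{equation}\label{eq:chi}
\chi_{\Phi_{\tau,\nu}(\hat{\rho})}(\xi)=e^{-\left(\nu+\frac{1-\tau}{2}\right)|\xi|^2}\,\chi_{\hat{\rho}}\left(\sqrt{\tau}\,\xi\right)\;,
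\end{equation}
where
\begin{equation}\label{eq:cp}
\nu\ge0\;,\qquad 0\le\tau\le\nu+1\;.
\end{equation}
Since $\chi_{\hat{\omega}_E}(\xi)=e^{-(E+1/2)|\xi|^2}$, we have
\begin{equation}\label{eq:thermal}
\Phi_{\tau,\nu}(\hat{\omega}_E)=\hat{\omega}_{\tau E+\nu}\;.
\end{equation}
The family consists of the attenuators, the additive-noise channels and the amplifiers:
\begin{align}
\mathcal{E}_{\lambda,E}&=\Phi_{\lambda,\,(1-\lambda)E}\;,&&0\le\lambda\le1\;,\nonumber\\
\mathcal{N}_E&=\Phi_{1,\,E}\;,\nonumber\\
\mathcal{A}_{\kappa,E}&=\Phi_{\kappa,\,(\kappa-1)(E+1)}\;,&&\kappa\ge1\;.\label{eq:families}
\end{align}
The channels $\mathcal{E}_\lambda=\mathcal{E}_{\lambda,0}$ and $\mathcal{A}_\kappa=\mathcal{A}_{\kappa,0}$ are called quantum-limited.
They generate the whole family, because \eqref{eq:chi} gives
\begin{equation}\label{eq:dec}
\Phi_{\tau,\nu}=\mathcal{A}_{\nu+1}\circ\mathcal{E}_{\tau/(\nu+1)}\;.
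\end{equation}

For $0<\lambda\le1$, the channel $\mathcal{E}_\lambda$ has the Kraus operators
\begin{equation}
\hat{B}_l=\sqrt{\frac{(1-\lambda)^l}{l!}}\;\lambda^{\hat{N}/2}\,\hat{a}^l\;,\qquad l\in\mathbb{N}\;,
\end{equation}
and $\mathcal{A}_{1/\lambda}$ has the Kraus operators $\sqrt{\lambda}\,\hat{B}_l^\dag$ \cite{kraus}.
Hence, for finite-rank $\hat{P}$ and $\hat{Q}$,
\begin{equation}\label{eq:dual}
\Tr\left[\hat{Q}\,\mathcal{A}_{1/\lambda}(\hat{P})\right]=\lambda\,\Tr\left[\hat{P}\,\mathcal{E}_\lambda(\hat{Q})\right]\;.
\end{equation}
Moreover, if $\hat{X}(0)$ is supported in the range of $\hat{\Pi}_d$, then so is $\hat{X}(t)=\mathcal{E}_{e^{-t}}(\hat{X}(0))$, and this $d\times d$ matrix obeys
\begin{equation}\label{eq:master}
\frac{d\hat{X}}{dt}=\hat{a}\hat{X}\hat{a}^\dag-\frac{1}{2}\left(\hat{N}\hat{X}+\hat{X}\hat{N}\right)\;.
\end{equation}

The phase-contravariant channels $\tilde{\mathcal{A}}_{\kappa,E}$, with $\kappa\ge1$ and $E\ge0$, return the environment mode of the amplifier $\mathcal{A}_{\kappa,E}$.
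They act as \cite{holevo}
\begin{equation}\label{eq:contra}
\chi_{\tilde{\mathcal{A}}_{\kappa,E}(\hat{\rho})}(\xi)=e^{-\kappa\left(E+\frac{1}{2}\right)|\xi|^2}\,\chi_{\hat{\rho}}\left(-\sqrt{\kappa-1}\,\bar{\xi}\right)\;.
\end{equation}

\section{Gaussian Optimization}\label{sec:opt}
Let $p$ be a probability distribution on $\mathbb{N}$.
We say that the numbers $u_n\in[0,\infty)$ are \emph{local energies} for $p$ if
\begin{equation}\label{eq:local}
\sum_{j>n}p_j=p_n\,u_n\qquad\text{for all }n\in\mathbb{N}\;.
\end{equation}
They exist if $p$ is nonincreasing, since the left-hand side then vanishes whenever $p_n$ does.
For the distribution $p_n=(1-z)z^n$ of $\hat{\omega}_E$, they all equal $z/(1-z)=E$.

\begin{lem}[entropy from local energies]\label{lem:entropy}
If $u_n$ are local energies for $p$, then
\begin{equation}
H(p)=\sum_np_n\,g(u_n)\;.
\end{equation}
\begin{proof}
Put $T_n=\sum_{j\ge n}p_j$.
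Then $p_nu_n=T_{n+1}$ and $p_n(u_n+1)=T_n$, so that
\begin{equation}
p_n\,g(u_n)=T_n\ln T_n-T_{n+1}\ln T_{n+1}-p_n\ln p_n\;.
\end{equation}
If $p_n=0$, every term here is zero.
Sum over $n$: the terms containing $T$ telescope to zero, because $T_0=1$ and $T_n\to0$.
\end{proof}
\end{lem}

On the input $\sum_np_n|n\rangle\langle n|$, the channel $\Phi_{\tau,\nu}$ produces the photon-number distribution
\begin{equation}\label{eq:q}
q_k=\sum_nK_{kn}\,p_n\;,\quad K_{kn}=\langle k|\Phi_{\tau,\nu}(|n\rangle\langle n|)|k\rangle\;.
\end{equation}
The next identity is the heart of the proof.

\begin{lem}[transformation of the tails]\label{lem:tail}
For every probability distribution $p$ on $\mathbb{N}$ and every $k\in\mathbb{N}$,
\begin{equation}\label{eq:tail}
\sum_{l>k}q_l=\sum_nK_{kn}\Big(\tau\sum_{j>n}p_j+\nu\,p_n\Big)\;.
\end{equation}
\begin{proof}
Fix $k$.
Reordering nonnegative terms, we write the two sides as $\sum_j\alpha_jp_j$ and $\sum_j\beta_jp_j$, where
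\begin{equation}
\alpha_j=\sum_{l>k}K_{lj}\;,\qquad\beta_j=\tau\sum_{n<j}K_{kn}+\nu K_{kj}\;.
\end{equation}
Take $p_j=(1-z)z^j$, the thermal distribution of energy $E$.
By \eqref{eq:thermal}, $q$ is thermal of energy $\tau E+\nu$.
By \eqref{eq:local}, both sides of \eqref{eq:tail} then equal $(\tau E+\nu)\,q_k$.
Thus the power series $\sum_j\alpha_jz^j$ and $\sum_j\beta_jz^j$ converge and agree for $0\le z<1$, and $\alpha_j=\beta_j$ for all $j$.
\end{proof}
\end{lem}

We can now treat the two quantum-limited channels at once.

\begin{thm}[CMOE for the quantum-limited channels]\label{thm:ql}
Let $\Phi_{\tau,\nu}$ be either $\mathcal{E}_\lambda$ with $0<\lambda\le1$ or $\mathcal{A}_\kappa$ with $\kappa\ge1$.
Then every one-mode state $\hat{\rho}$ satisfies
\begin{equation}
S\left(\Phi_{\tau,\nu}(\hat{\rho})\right)\ge f\left(S(\hat{\rho})\right)\;,
\end{equation}
where
\begin{equation}\label{eq:f}
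f(s)=g\left(\tau\,g^{-1}(s)+\nu\right)\;.
\end{equation}
\begin{proof}
Let $p_0\ge p_1\ge\ldots$ be the nonzero eigenvalues of $\hat{\rho}$, followed by zeros if the rank is finite.
Let $u_n$ be local energies for $p$, and let $q$ be given by \eqref{eq:q}.
Lemma \ref{lem:tail} reads
\begin{equation}
\sum_{l>k}q_l=\sum_nK_{kn}\,p_n\left(\tau u_n+\nu\right)\;.
\end{equation}
If $q_k=0$, each product $K_{kn}p_n$ vanishes, and so does this tail.
Hence $q$ has the local energies
\begin{equation}\label{eq:v}
v_k=\sum_n\frac{K_{kn}\,p_n}{q_k}\left(\tau u_n+\nu\right)\;,
\end{equation}
with $v_k=0$ when $q_k=0$.
The weights $K_{kn}p_n/q_k$ sum to one over $n$, so $v_k$ is an average.
It follows that
\begin{align}
S\left(\Phi_{\tau,\nu}(\hat{\rho})\right)&\ge H(q)=\sum_kq_k\,g(v_k)\nonumber\\
&\ge\sum_{k,n}K_{kn}\,p_n\,g\left(\tau u_n+\nu\right)\nonumber\\
&=\sum_np_n\,f\left(g(u_n)\right)\nonumber\\
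&\ge f\Big(\sum_np_n\,g(u_n)\Big)=f\left(S(\hat{\rho})\right)\;.\label{eq:chain}
\end{align}
The first line is Lemma \ref{lem:rearr} of Appendix \ref{app}, followed by Lemma \ref{lem:entropy} for $q$.
The second is Jensen's inequality for the concave function $g$ and the average \eqref{eq:v}.
The third uses $\sum_kK_{kn}=1$.
The fourth is Jensen's inequality for $f$, which is convex by Lemma \ref{lem:convex} of Appendix \ref{app}, followed by Lemma \ref{lem:entropy} for $p$.

All the series have nonnegative terms.
The last step is valid also for $S(\hat{\rho})=\infty$: since $f$ lies above a tangent line of positive slope, the third line is then infinite.
\end{proof}
\end{thm}

The noisy channels follow by composition, as in Ref.~\cite{dtg}.

\begin{thm}[CMOE for phase-covariant channels]\label{thm:main}
For all $\tau,\nu$ as in \eqref{eq:cp}, that is, for each of the channels $\mathcal{E}_{\lambda,E}$, $\mathcal{N}_E$ and $\mathcal{A}_{\kappa,E}$ in \eqref{eq:families}, and for every one-mode state $\hat{\rho}$,
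\begin{equation}\label{eq:main}
S\left(\Phi_{\tau,\nu}(\hat{\rho})\right)\ge g\left(\tau\,g^{-1}\left(S(\hat{\rho})\right)+\nu\right)\;.
\end{equation}
Every thermal state attains equality.
\begin{proof}
If $\tau=0$, the output is always $\hat{\omega}_\nu$ and there is nothing to prove.
Otherwise put $\hat{\sigma}=\mathcal{E}_{\tau/(\nu+1)}(\hat{\rho})$.
Applying Theorem \ref{thm:ql} to the two factors in \eqref{eq:dec}, we get
\begin{align}
g^{-1}\left(S\left(\Phi_{\tau,\nu}(\hat{\rho})\right)\right)&\ge(\nu+1)\,g^{-1}\left(S(\hat{\sigma})\right)+\nu\nonumber\\
&\ge\tau\,g^{-1}\left(S(\hat{\rho})\right)+\nu\;.
\end{align}
Equality for thermal states follows from \eqref{eq:thermal}.
\end{proof}
\end{thm}

The passage to contravariant channels is due to Qi, Wilde and Guha \cite{qwg}.

\begin{thm}[CMOE for phase-contravariant channels]
For all $\kappa\ge1$ and $E\ge0$, and for every one-mode state $\hat{\rho}$,
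\begin{equation}
S\big(\tilde{\mathcal{A}}_{\kappa,E}(\hat{\rho})\big)\ge g\left((\kappa-1)\left(g^{-1}(S(\hat{\rho}))+1\right)+\kappa E\right)\;.
\end{equation}
Every thermal state attains equality.
\begin{proof}
Transposition in the Fock basis preserves the spectrum and replaces $\chi(\xi)$ by $\chi(-\bar{\xi})$.
By \eqref{eq:chi} and \eqref{eq:contra}, $\tilde{\mathcal{A}}_{\kappa,E}(\hat{\rho})$ is therefore the transpose of $\Phi_{\tau,\nu}(\hat{\rho})$ with $\tau=\kappa-1$ and $\nu=\kappa-1+\kappa E$.
These parameters satisfy \eqref{eq:cp}, and Theorem \ref{thm:main} applies.
\end{proof}
\end{thm}

\section{Conclusions}
After the reduction to diagonal inputs, the one-mode CMOE theorem comes down to the linear identity \eqref{eq:tail} and two uses of Jensen's inequality.
The proof also explains why thermal states are optimal: their local energies are constant, so neither use loses anything.
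The restriction to one mode is essential to the argument, which matches the ordered eigenvalues with the ordered Fock states.
We make no claim about entangled inputs to several modes.

\appendix
\section{}\label{app}
The following convexity property is known (see e.g.\ \cite{multimode}).

\begin{lem}[convexity of the thermal curve]\label{lem:convex}
If $\tau>0$ and \eqref{eq:cp} holds, the function $f$ in \eqref{eq:f} is strictly increasing and convex on $[0,\infty)$.
\begin{proof}
The function $f$ is continuous.
For $x>0$ put $y=\tau x+\nu$.
Then $f'(g(x))=\tau g'(y)/g'(x)>0$, and
\begin{equation}\label{eq:logder}
\frac{d}{dx}\ln f'(g(x))=\frac{1}{\ell(x)}-\frac{\tau}{\ell(y)}\;,
\end{equation}
where
\begin{align}
\ell(x)&=-\frac{g'(x)}{g''(x)}=x\,(x+1)\ln\frac{x+1}{x}\nonumber\\
&=\int_0^1\left(\frac{\theta}{x}+\frac{1-\theta}{x+1}\right)^{-1}d\theta\;.
\end{align}
By \eqref{eq:cp} we have $y\ge\tau x$ and $y+1\ge\tau(x+1)$.
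The integral then shows that $\ell(y)\ge\tau\,\ell(x)$, so \eqref{eq:logder} is nonnegative.
\end{proof}
\end{lem}

The last lemma is the part of the main result of Ref.~\cite{passive} that we need.
We keep the strategy of that paper, which compares partial sums of eigenvalues, and shorten it with a maximum argument that is insensitive to degenerate eigenvalues.
We use Ky Fan's principle \cite{fan}: for a positive trace-class operator $\hat{X}$, the maximum of $\Tr[\hat{Q}\hat{X}]$ over the projectors $\hat{Q}$ of rank $m$ is the sum of the $m$ largest eigenvalues of $\hat{X}$.

\begin{lem}[reduction to diagonal inputs]\label{lem:rearr}
Let $\Phi$ be either $\mathcal{E}_\lambda$ with $0<\lambda\le1$ or $\mathcal{A}_\kappa$ with $\kappa\ge1$.
Let $\hat{\rho}$ be a state with eigenvalues $p_0\ge p_1\ge\ldots$, and let $q$ be given by \eqref{eq:q}.
Then $S(\Phi(\hat{\rho}))\ge H(q)$.
\begin{proof}
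\emph{Step 1: projectors.}
We claim that for all projectors $\hat{P}$ and $\hat{Q}$ of finite ranks $n$ and $m$,
\begin{equation}\label{eq:PQ}
\Tr\left[\hat{Q}\,\Phi(\hat{P})\right]\le\Tr\left[\hat{\Pi}_m\,\Phi(\hat{\Pi}_n)\right]\;.
\end{equation}
By \eqref{eq:dual} it is enough to consider $\Phi=\mathcal{E}_{e^{-T}}$ with $T\ge0$.
We may also assume $\hat{P}\le\hat{\Pi}_d$ for some $d$.
Indeed, truncating and orthonormalizing a basis of the range of $\hat{P}$ approximates $\hat{P}$ in trace norm by such projectors.

Put $\hat{X}(t)=\mathcal{E}_{e^{-t}}(\hat{P})$, let $s_m(t)$ be the sum of its $m$ largest eigenvalues, and define
\begin{equation}
r_m(t)=\Tr\left[\hat{\Pi}_m\,\mathcal{E}_{e^{-t}}(\hat{\Pi}_n)\right]\;,\quad\delta_m=s_m-r_m\;.
\end{equation}
By Ky Fan's principle, it suffices to show $\delta_m(T)\le0$ for all $m$.
The functions $\delta_m(t)$ are continuous, and vanish for $t=0$ and for $m\ge d$.
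Since $\hat{a}^\dag\hat{\Pi}_m\hat{a}-\hat{N}\hat{\Pi}_m=m|m\rangle\langle m|$, Eq.~\eqref{eq:master} gives
\begin{equation}\label{eq:r}
r_m'=m\left(r_{m+1}-r_m\right)\;.
\end{equation}

Suppose that some $\delta_m(T)$ is positive.
For small $\epsilon>0$, the maximum of $\delta_m(t)-\epsilon t$ over $0\le m\le d$ and $0\le t\le T$ is then positive.
Fix a point $(m,t)$ that attains it; necessarily $m<d$ and $t>0$.
Let $\hat{R}\le\hat{\Pi}_d$ project onto $m$ eigenvectors of $\hat{X}=\hat{X}(t)$ with the largest eigenvalues, and let $x=s_{m+1}(t)-s_m(t)\ge0$ be the next eigenvalue.
The operator $\hat{Y}=\hat{R}\hat{X}-x\hat{R}$ satisfies $\hat{Y}\ge0$ and $\hat{X}\le\hat{Y}+x\hat{\mathbb{I}}$.
Using $\hat{R}\le\hat{\mathbb{I}}$ and $\hat{a}\hat{a}^\dag=\hat{N}+\hat{\mathbb{I}}$, we obtain
\begin{align}
\Tr\left[\hat{R}\,\hat{a}\hat{X}\hat{a}^\dag\right]&\le\Tr\left[\hat{a}\hat{Y}\hat{a}^\dag\right]+x\,\Tr\left[\hat{R}\,\hat{a}\hat{a}^\dag\right]\nonumber\\
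&=\Tr\left[\hat{N}\hat{R}\hat{X}\right]+m\,x\;,
\end{align}
where all the traces are finite sums.
As $\hat{R}$ commutes with $\hat{X}$, Eq.~\eqref{eq:master} yields
\begin{equation}\label{eq:s}
\Tr\left[\hat{R}\,\hat{X}'(t)\right]\le m\left(s_{m+1}(t)-s_m(t)\right)\;.
\end{equation}
With $\hat{R}$ held fixed, consider on $[0,t]$ the function
\begin{equation}
\theta\mapsto\Tr\left[\hat{R}\,\hat{X}(\theta)\right]-r_m(\theta)-\epsilon\,\theta\;.
\end{equation}
By Ky Fan's principle it is at most $\delta_m(\theta)-\epsilon\theta$, with equality at $\theta=t$.
It is therefore maximal at $\theta=t$, and its derivative there is nonnegative.
Together with \eqref{eq:r} and \eqref{eq:s}, this gives
\begin{equation}
\epsilon\le m\left(\delta_{m+1}(t)-\delta_m(t)\right)\le0\;,
\end{equation}
where the last inequality holds by the choice of $(m,t)$.
This contradiction proves \eqref{eq:PQ}.

\emph{Step 2: states.}
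Write $\hat{\rho}=\sum_{n\ge1}(p_{n-1}-p_n)\hat{P}_n$, where $\hat{P}_n$ projects onto the eigenvectors for $p_0,\ldots,p_{n-1}$.
The coefficients are nonnegative and the series converges in trace norm.
Replacing each $\hat{P}_n$ by $\hat{\Pi}_n$ turns it into $\sum_np_n|n\rangle\langle n|$.
Hence \eqref{eq:PQ} gives $\Tr[\hat{Q}\,\Phi(\hat{\rho})]\le\sum_{k<m}q_k$ for every projector $\hat{Q}$ of rank $m$.
The eigenvalues $w_0\ge w_1\ge\ldots$ of $\Phi(\hat{\rho})$ thus satisfy $\sum_{k\ge m}w_k\ge\sum_{k\ge m}q_k$ for all $m$.

Given $y>0$, let $m$ be the number of $w_k$ that exceed $y$.
Then
\begin{equation}
\sum_k\min(w_k,y)=m\,y+\sum_{k\ge m}w_k\ge\sum_k\min(q_k,y)\;.
\end{equation}
We integrate this inequality term by term, using
\begin{equation}
\int_0^1\min(c,y)\,\frac{dy}{y}=c-c\ln c\;,\qquad0\le c\le1\;.
\end{equation}
The result is $1+S(\Phi(\hat{\rho}))\ge1+H(q)$.
\end{proof}
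\end{lem}

\begin{thebibliography}{99}
\bibitem{holevo} A.~S. Holevo, \emph{Quantum Systems, Channels, Information: A Mathematical Introduction} (De Gruyter, Berlin, 2013), Chap.~12.
\bibitem{ghg} V.~Giovannetti, A.~S. Holevo, and R.~Garc\'ia-Patr\'on, \emph{A solution of Gaussian optimizer conjecture for quantum channels}, Commun. Math. Phys. \textbf{334}, 1553 (2015).
\bibitem{gse} S.~Guha, J.~H. Shapiro, and B.~I. Erkmen, \emph{Classical capacity of bosonic broadcast communication and a minimum output entropy conjecture}, Phys. Rev. A \textbf{76}, 032303 (2007).
\bibitem{qiwilde} H.~Qi and M.~M. Wilde, \emph{Capacities of quantum amplifier channels}, Phys. Rev. A \textbf{95}, 012339 (2017).
\bibitem{ges} S.~Guha, B.~I. Erkmen, and J.~H. Shapiro, \emph{The entropy photon-number inequality and its consequences}, arXiv:0710.5666.
\bibitem{passive} G.~De~Palma, D.~Trevisan, and V.~Giovannetti, \emph{Passive states optimize the output of bosonic Gaussian quantum channels}, IEEE Trans. Inf. Theory \textbf{62}, 2895 (2016), arXiv:1511.00293.
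\bibitem{attenuator} G.~De~Palma, D.~Trevisan, and V.~Giovannetti, \emph{Gaussian states minimize the output entropy of the one-mode quantum attenuator}, IEEE Trans. Inf. Theory \textbf{63}, 728 (2017), arXiv:1605.00441.
\bibitem{pq} G.~De~Palma, D.~Trevisan, and V.~Giovannetti, \emph{The one-mode quantum-limited Gaussian attenuator and amplifier have Gaussian maximizers}, Ann. Henri Poincar\'e \textbf{19}, 2919 (2018), arXiv:1610.09967.
\bibitem{dtg} G.~De~Palma, D.~Trevisan, and V.~Giovannetti, \emph{Gaussian states minimize the output entropy of one-mode quantum Gaussian channels}, Phys. Rev. Lett. \textbf{118}, 160503 (2017), arXiv:1610.09970.
\bibitem{brk} S.~Beigi and S.~Rahimi-Keshari, \emph{A meta logarithmic-Sobolev inequality for phase-covariant Gaussian channels}, arXiv:2311.09572.
\bibitem{openai} OpenAI, \emph{The entropy photon-number inequality}, preprint (24 September 2026), \url{https://github.com/openai/math}.
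\bibitem{bm} S.~Beigi and H.~Mehrabi, \emph{From qubit tensorization to Gaussian optimizers in bosonic systems}, arXiv:2610.28902.
\bibitem{wz} A.~D. Wyner and J.~Ziv, \emph{A theorem on the entropy of certain binary sequences and applications: Part I}, IEEE Trans. Inf. Theory \textbf{19}, 769 (1973).
\bibitem{cfp} T.~A. Courtade, M.~Fathi, and A.~Pananjady, \emph{Existence of Stein kernels under a spectral gap, and discrepancy bounds}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{55}, 777 (2019).
\bibitem{kraus} J.~S. Ivan, K.~K. Sabapathy, and R.~Simon, \emph{Operator-sum representation for bosonic Gaussian channels}, Phys. Rev. A \textbf{84}, 042311 (2011).
\bibitem{qwg} H.~Qi, M.~M. Wilde, and S.~Guha, \emph{On the minimum output entropy of single-mode phase-insensitive Gaussian channels}, arXiv:1607.05262.
\bibitem{multimode} G.~De~Palma, D.~Trevisan, and V.~Giovannetti, \emph{Multimode Gaussian optimizers for the Wehrl entropy and quantum Gaussian channels}, arXiv:1705.00499.
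\bibitem{fan} K.~Fan, \emph{Maximum properties and inequalities for the eigenvalues of completely continuous operators}, Proc. Natl. Acad. Sci. USA \textbf{37}, 760 (1951).
\end{thebibliography}
\end{document}
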